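# Single-Server Online Private Information Retrieval with Side Information: Near-Linear Total Download and a Threshold for Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who holds $M$ of the $K$ messages stored on a server retrieves $t$ messages, one per round, without knowing its future demands. Each demand must remain individually private. We study the minimum expected total download for uniformly random demands, a known number of rounds, and queries that do not depend on the message contents.

For a fixed ratio $\mu=M/K$ and large $K$, we show that the minimum is $t^{1+o(1)}$ messages and is not $O(t)$. We also locate the point at which side information becomes reusable. For $\mu\le1/100$ and large $K$, the minimum is $\Theta(t^2/\mu)$ while $t\le1/\mu$. For every $K$, it is polynomially smaller than $t^2/\mu$ once $t\ge\mu^{-1-\epsilon}$. Our protocols use only XORs and are exactly private, and our lower bounds cover nonlinear protocols.

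## I. Introduction

A Private Information Retrieval (PIR) scheme [1] lets a user fetch a message from a database while hiding which message it wants. With one server and information-theoretic privacy, this requires downloading all $K$ messages. Kadhe *et al.* [2] showed that $\lceil K/(M+1)\rceil$ downloads suffice if the user already holds $M$ messages whose identities the server does not know.

Kazemi *et al.* [3] introduced the *online* version, in which demands arrive one at a time and each must stay private after all later queries. They optimized the rounds in order, requiring every earlier round to be optimal. The resulting protocol downloads $K/(M+1)$ messages in the first round and $KM/(2(M+1))$ in the second. For large $M$, two retrievals therefore cost about half of the database.

This leaves open what a sequence of $t$ retrievals costs when no round is given priority. If all demands are known in advance, about $tK/M$ downloads suffice [5]. Online, the natural approach spends $M/t$ side information messages in each round, at a total cost of order $t^2K/M$. To do better, the user must make the same side information useful in many rounds. We show that this is possible, and we determine when it starts to pay off.

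### A. Main Contributions

Let $\mu=M/K$. The model is stated in Section II. The upper bounds below hold for all $K$. The lower bounds hold when $K$ is sufficiently large in terms of $\mu$ and $t$.

1. For fixed $\mu$, a total download of $t^{1+O(1/\log\log t)}$ is achievable, independently of $K$, and $O(t)$ is not. The price of not knowing the future is thus unbounded, but smaller than any power of $t$.
2. For $\mu\le1/100$, the cost $t^2/\mu$ is optimal up to a constant when $t\le1/\mu$. It is beaten by a polynomial factor when $t\ge\mu^{-1-\epsilon}$.
3. These savings depend on privacy being individual. For $\mu\le1/100$, hiding the demands jointly costs $\Omega(t^2/\mu)$ for every $t$.

Our protocol arranges part of the side information as a secret translate of a public subset of a group. A query reveals the position of the demand relative to the secret and nothing about the secret itself, so this part is never used up.

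### B. Related Work

The closest work is [3]. Its per-round capacities are consistent with our results, because we do not require an optimal first round.

Individual privacy for a batch of demands was introduced in [4]. Heidarzadeh and Sprintson [5] showed that $t$ simultaneous demands cost $tK/(M+t)$ downloads for linear schemes, under a divisibility condition. In [6] they studied a single retrieval in which part of the side information must stay hidden for later use. In the cases solved there, that part gives no saving for large $K$. PIR with client preprocessing [7], [8] also treats many queries, but its hints may depend on the entire database.

The shift codes in Section IV are a linear form of Valiant's shift problem [9], and both of our codes adapt known constructions. The first is a translation-invariant version of the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [10]. These graphs were applied to coded caching in [11], and coded caching was applied to two-server PIR in [12]. The second code is the non-rigidity argument of Dvir and Edelman [13], which rests on [14]. Our converse builds on the acyclic bound for index coding [15], used for PIR in [2], and on the regularity argument of Ruzsa and Szemerédi [16].

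What is new here is the conversion of shift codes into exactly private online protocols, and a converse method that accounts for all earlier downloads.

## II. Problem Formulation and Main Results

Write $[n]=\{1,\dots,n\}$ and $T^c=[K]\setminus T$. The server stores independent uniform messages $X_1,\dots,X_K\in\mathbb F_2^L$. The user knows $S$ and $X_S$, where $S$ is a uniformly random $M$-subset of $[K]$ and $1\le M<K$. As in [3], the demand indices $W_1,\dots,W_t$ are independent and uniform on $S^c$ given $S$. The number of rounds $t$ is known in advance.

In round $i$ the user learns $W_i$ and sends a query $Q_i$, computed from $S$, $W_{1:i}$ and private randomness. As in [5], [6], queries do not depend on the message contents. The answer $A_i$ is an arbitrary function of $Q_{1:i}$ and the messages. A protocol must satisfy two conditions.

- *Recoverability:* $X_{W_i}$ is determined by $A_{1:i}$, $Q_{1:i}$, $S$, $W_i$ and $X_S$.
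- *Individual privacy:* $\mathbb P(W_j=w\mid Q_{1:i})=1/K$ for all $j\le i\le t$ and $w\in[K]$.

The *total download* is
$$D=\frac1L\sum_{i=1}^tH(A_i\mid Q_{1:i}).$$
Let $D^*=D^*(K,M,t)$ be its infimum over all protocols and all $L$. Our protocols work for every $L$, and we bound the expected number of $L$-bit symbols they download.

A protocol is *strongly private* if, in addition, $Q_i$ is independent of $W_{1:i}$ given $Q_{1:i-1}$, for every $i$. Joint privacy, meaning that $Q_{1:i}$ is independent of $W_{1:i}$ for every $i$, implies strong privacy. Let $D^{\mathrm s}$ be the infimum of $D$ over strongly private protocols.

Below, "for large $K$" means for all $K\ge K_0(\mu,t)$ such that $M=\mu K$ is an integer.

**Theorem 1.**

*(a) For all $K,M,t$ and every integer $c\ge2$,*
$$D^*\le(16/\mu)^{3c^4}\,t^{1+6/\ln c}.$$

*(b) For every $\mu\in(0,1)$ and $C>0$ there is $t_0$ such that, for each $t\ge t_0$, we have $D^*\ge Ct$ for large $K$.*

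For fixed $\mu$, taking $c\approx(\ln t)^{1/5}$ in (a) gives $D^*\le t^{1+O(1/\log\log t)}$.

**Theorem 2.**

*(a) For all $K,M,t$, we have $D^*\le D^{\mathrm s}\le3t^2/\mu$.*

*(b) If $\mu\le1/100$, then for large $K$,*
$$D^*\ge10^{-6}\,\frac t\mu\,\min\Big(t,\frac1\mu\Big).$$

*(c) For every $\epsilon>0$ there are $\gamma,C>0$ such that $D^*\le Ct^{2-\gamma}/\mu$ for all $K,M,t$ with $t\ge\mu^{-1-\epsilon}$.*

For example, if $M\ge K^{2/3+\epsilon}$, part (c) gives $M^{1/2+\gamma/4}$ rounds with total download $o(K)$. Spending fresh side information in each round reaches a cost of order $K$ after $\sqrt M$ rounds.

**Theorem 3.** *If $\mu\le1/100$, then $D^{\mathrm s}\ge t^2/(3200\mu)$ for large $K$.*

We do not determine how fast $D^*/t$ grows between the two bounds of Theorem 1. Our lower bounds do not cover the regime in which $\mu$ tends to zero polynomially in $K$.

## III. Converse Proof

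This section proves Theorems 1(b), 2(b) and 3. Fix $\mu$, $t$ and a protocol. By Theorem 2(a), which is proved in Section IV, we may assume $D\le4t^2/\mu$.

The main difficulty is that earlier answers can help in round $i$. We handle them by partitioning the messages into classes on which those answers behave uniformly.

### A. A bound for one round

Fix a value of $Q_{1:i}$, so that the answers are functions of the messages. Define
$$h_i=\frac{H(A_i)}L,\qquad \rho_i(T)=\frac{H(A_{1:i}\mid X_{T^c})}L,\qquad \rho_i(T'\mid T)=\rho_i(T\cup T')-\rho_i(T).$$
Then $D=\sum_i\mathbb Eh_i$. For $w\notin T$,
$$\rho_i(w\mid T)=1-H\big(X_w\mid A_{1:i},X_{(T\cup\{w\})^c}\big)/L.$$
This quantity is nonnegative and nonincreasing in $T$, so $\rho_i$ is monotone and submodular. The difference
$$\sigma_i(T)=\rho_i(T)-\rho_{i-1}(T)=H(A_i\mid A_{1:i-1},X_{T^c})/L$$
is nondecreasing in $T$ and lies in $[0,h_i]$.

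A *hypothesis* is a value $(S,w)$ of $(S,W_i)$ that has positive probability given $Q_{1:i}$. By recoverability, every hypothesis satisfies
$$\rho_i(w\mid S^c\setminus\{w\})=1.\tag{1}$$

Fix an integer $k\ge1$ and a number $\eta\in(0,1/2]$, both independent of $K$. Put $m_0=\theta_0=0$, and for $i\ge1$ put
$$\theta_i=\frac1{4k(m_{i-1}+1)},\qquad m_i=\lfloor\rho_i([K])/\theta_i\rfloor+1.$$
Call a nonempty set $V$ *$i$-tight* if every $E\subseteq V$ with $|E|\ge\eta|V|$ contains a set $C$ with $|C|\le m_i$ and $\rho_i(u\mid C)\le\theta_i$ for all $u\in V$.

**Lemma 1.** *There are successively finer partitions $\mathcal P_0=\{[K]\},\mathcal P_1,\dots,\mathcal P_t$ such that $\mathcal P_i$ depends only on $Q_{1:i}$ and its classes are $i$-tight. For large $K$, $\mathbb E|\mathcal P_t|\le\eta K$.*

*Proof:* Let $r_j(V)=\max\{\rho_i(C):C\subseteq V,\ |C|\le j\}$. Start with any nonempty $V$ and $j=m_i$. While some $E\subseteq V$ with $|E|\ge\eta|V|$ has $r_{j-1}(E)<r_j(V)-\theta_i$, replace $(V,j)$ by $(E,j-1)$. Since $m_i\theta_i>\rho_i([K])$, this stops after fewer than $m_i$ steps.

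The final set $V$ is tight. Indeed, if $|E|\ge\eta|V|$ and $C$ attains $r_{j-1}(E)$, then for every $u\in V$,
$$\rho_i(C\cup\{u\})\le r_j(V)\le\rho_i(C)+\theta_i.$$

Thus every nonempty set has a tight subset of relative size at least $\eta^{m_i}$. Removing such subsets repeatedly splits each class of $\mathcal P_{i-1}$ into at most $1+\eta^{-m_i}\ln K$ tight classes.

By Markov's inequality, $\rho_t([K])\le8t^2/(\mu\eta)$ except with probability $\eta/2$. On this event all the $m_i$ are bounded independently of $K$ and $L$. Hence $\mathbb E|\mathcal P_t|\le\eta K/2+O((\ln K)^t)$. ∎

Say that $S$ *saturates* a class $V$ if $|V\setminus S|<\eta|V|+1$. Let $F_i(S)$ be the union of the saturated classes of $\mathcal P_0,\dots,\mathcal P_i$, and put
$$\Delta_i(S)=F_i(S)\setminus F_{i-1}(S),\qquad x_i=\mathbb E|\Delta_i(S)|/K.$$
Informally, $x_i$ measures the side information newly spent in round $i$.

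When round $i$ is under discussion, let $V(u)$ be the class of $u$ in $\mathcal P_{i-1}$, and write
$$\langle T\rangle_u=|T\cap V(u)|/|V(u)|.$$
The average of $\langle T\rangle_u$ over $u\in[K]$ is $|T|/K$. The set $F_{i-1}(S)$ either contains $V(u)$ or is disjoint from it.

**Lemma 2.** *For large $K$, the following hold.*

1. *$\mathbb E|F_t(S)\setminus S|\le2\eta K$, and hence $\sum_ix_i\le\min(1,\mu+2\eta)$.*
2. *$\mathbb P(W_i\in F_{i-1}(S))\le2\eta/(1-\mu)$.*
3. *$\mathbb E\langle S\rangle_{W_i}\le\mu/(1-\mu)$, and $\mathbb P(\langle S^c\rangle_{W_i}<\xi)\le\xi/(1-\mu)$ for $\xi>0$.*
4. *$\mathbb E\langle\Delta_i(S)\setminus S\rangle_{W_i}\le2\eta$.*

*Proof:* The maximal saturated classes are disjoint, so $|F_t(S)\setminus S|\le\eta K+|\mathcal P_t|$. This proves 1.

Given $S$ and $Q_{1:i-1}$, the index $W_i$ is uniform on $S^c$. This proves 2 and 3, using for the last bound that classes with $|V\setminus S|<\xi|V|$ contain at most $\xi K$ elements of $S^c$.

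For $V\in\mathcal P_{i-1}$, the size of $V\cap(\Delta_i(S)\setminus S)$ is at most $\eta|V|$ plus the number of classes of $\mathcal P_i$ inside $V$. By privacy, $W_i$ is uniform on $[K]$ given $Q_{1:i}$. This proves 4. ∎

**Lemma 3.** *Let $(S_1,w_1),\dots,(S_r,w_r)$, with $r\le k$, be hypotheses for the same value of $Q_{1:i}$. Suppose that for every $j$:*

*(A) $w_j\notin F_i(S_l)$ for all $l<j$;*

*(B) $\big\langle\bigcup_{l\le j}F_i(S_l)\big\rangle_{w_j}\le1-\eta$.*

*Then $h_i\ge r/2$.*

*Proof:* Put $E_j=S_j^c\setminus\{w_j\}$. If $u\notin F_i(S_j)$, then $E_j$ contains at least an $\eta$ fraction of the $\mathcal P_i$-class of $u$. Tightness and submodularity give
$$\rho_i(u\mid E_j)\le\theta_i.\tag{2}$$
In particular, $w_j\in F_i(S_j)$ by (1).

By (B) and the tightness of $V(w_j)$, there is a set $C_j$, disjoint from $\bigcup_{l\le j}F_i(S_l)$, with $|C_j|\le m_{i-1}$ and $\rho_{i-1}(w_j\mid C_j)\le1/4$. Let
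$$T_j=C_j\cup\bigcup_{l>j}(C_l\cup\{w_l\}).$$
By (A), $T_j$ is disjoint from $F_i(S_j)$. Also $|T_j|\theta_i\le1/4$. From (1), (2) and submodularity,
$$1=\rho_i(w_j\mid E_j)\le\rho_i(T_j\mid E_j)+\rho_i(w_j\mid T_j\cup E_j)\le\tfrac14+\rho_i(w_j\mid T_j).$$
On the other hand, $\rho_{i-1}(w_j\mid T_j)\le1/4$ because $C_j\subseteq T_j$. Therefore
$$\sigma_i(T_j\cup\{w_j\})-\sigma_i(T_j)\ge1/2.$$
Since $T_j\cup\{w_j\}\subseteq T_{j-1}$ and $\sigma_i$ is monotone, these $r$ increments sum to at most $h_i$. ∎

Each of the three lower bounds now follows from a different random choice of hypotheses.

### B. Proof of Theorem 2(b)

Take $r=\lfloor1/(100\mu)\rfloor$, $s=\min(t,r)$, $k=rs$ and $\eta=\mu/400$. At least $t/2$ rounds have $x_i\le4\mu/t$. Fix such a round.

Draw $Q_{1:i}$. Then draw $r$ classes of $\mathcal P_{i-1}$ independently, with probabilities proportional to their sizes. For each drawn class $V$, draw a batch of $s$ independent hypotheses from the law of $(S,W_i)$ given $Q_{1:i}$ and $W_i\in V$. By privacy, each of the $k$ hypotheses has the true posterior law.

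Let $y_j=\langle\bigcup_l\Delta_i(S_l)\rangle_{w_j}$. A hypothesis from another batch contributes at most $x_i$ to $\mathbb Ey_j$. One from the same batch, including $j$ itself, contributes at most $\mu/(1-\mu)+2\eta\le2\mu$ by Lemma 2. Thus
$$\mathbb Ey_j\le4\mu rs/t+2\mu s\le0.06.$$

Discard hypothesis $j$ if any of the following occurs.

- The set $F_{i-1}(S_j)$ contains a drawn class. This has probability at most $4\eta+2\mu r\le0.03$.
- $y_j>1/2$. This has probability at most $0.12$.
- $w_j\in\bigcup_{l\ne j}\Delta_i(S_l)$. This has probability at most $\mathbb Ey_j$. Indeed, given the queries and the drawn classes, $w_j$ is uniform in its class and independent of the other hypotheses.

The remaining hypotheses satisfy (A) and (B), and their expected number exceeds $k/2$. Lemma 3 gives $\mathbb Eh_i\ge rs/4$, so $D\ge trs/8$. Finally, $r\ge1/(200\mu)$ and $s\ge\min(t,1/\mu)/200$. ∎

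### C. Proof of Theorem 3

In this proof and the next, $Z$ denotes a tuple of $n$ independent uniform elements of $S^c$, independent of everything else given $S$. Measuring mutual information in nats,
$$I(Z;S)\le n\ln\frac1{1-\mu}.\tag{3}$$

Take $k=\lfloor t/(100\mu)\rfloor$, $n=k-1$ and $\eta=1/(400k)$. Then $\eta\le\mu/2$. Let $Y_i=(Q_{1:i-1},W_{1:i-1})$. Strong privacy gives $I(W_i;Q_i\mid Y_i)=0$, so
$$\iota_i:=I(W_i,Z;Q_i\mid Y_i)=I(Z;Q_i\mid Y_i,W_i).$$
By the chain rule and (3), $\sum_i\iota_i\le2\mu k$. Hence at least $t/2$ rounds have both $x_i\le8\mu/t$ and $\iota_i\le8\mu k/t\le0.08$. Fix such a round.

Draw $(Y_i,w_1,\dots,w_k)$ with the law of $(Y_i,W_i,Z)$. This law is symmetric in the $k$ indices. Then draw $Q_i$ from its law given $Y_i$ alone. The query sequence has its true law. By Pinsker's inequality, for each $j$ the tuple
$$(Y_i,\ Q_i,\ w_j,\ (w_l)_{l\ne j})$$
is within total variation distance $0.2$ of the true tuple $(Y_i,Q_i,W_i,Z)$.

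For each $j$, couple this tuple optimally with a true copy, and let $S_j$ be the side information set of that copy. Call $j$ *matched* if the two tuples agree. In that case $(S_j,w_j)$ is a hypothesis.

In a true copy, each coordinate $z$ of $Z$ is uniform on $S^c$ given $S$ and the queries. Lemma 2 therefore gives
$$\mathbb P(z\in F_i(S))\le4\eta,\qquad \mathbb E\langle F_i(S)\rangle_z\le4\eta+2x_i,\qquad \mathbb E\langle F_i(S)\rangle_{W_i}\le6\eta+2\mu.$$
Let $y_j$ be the fraction of $V(w_j)$ covered by the sets $F_i(S_l)$ with $l$ matched. Then
$$\mathbb Ey_j\le6\eta k+2\mu+16\mu k/t\le0.2.$$

Discard $j$ if it is unmatched, if $y_j>1/2$, or if $w_j\in F_i(S_l)$ for a matched $l\ne j$. This has probability at most $0.2+0.4+0.01<3/4$. The remaining hypotheses satisfy (A) and (B), so $\mathbb Eh_i\ge k/8$. Thus $D\ge tk/16\ge t^2/(3200\mu)$. ∎

### D. Proof of Theorem 1(b)

The next lemma says that a query which reveals little about $S$ cannot single out a set that contains the demand and lies almost entirely in $S$.

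**Lemma 4.** *For every $\mu\in(0,1)$ and $\alpha>0$ there are $n$ and $\beta,\gamma>0$, independent of $K$ and $t$, with the following property. Suppose that $I(Z;Q_i\mid Q_{1:i-1})\le\gamma$, where $Z$ has $n$ coordinates. Let $B\subseteq[K]$ be a random set that is independent of $(S,W_i)$ given $Q_{1:i}$. Then*
$$\mathbb P\big(W_i\in B,\ |B\setminus S|\le\beta K\big)\le\alpha.$$

*Proof:* See the Appendix. ∎

Fix an integer $k\ge\max(2,8C)$. Put $p_1=1/2$ and $p_{j+1}=\beta_jp_j/2$, where $\beta_j$ is given by Lemma 4 for $\alpha=p_j/2$. Let $n$ be the largest sample size and $\gamma$ the smallest information threshold in these $k-1$ applications. None of these numbers depends on $t$.

Take $t$ large and $\eta=1/t$. By (3) and the chain rule, at least $t/2$ rounds have both $x_i\le4/t$ and $I(Z;Q_i\mid Q_{1:i-1})\le\gamma$. We claim that $\mathbb P(h_i<k/2)<1/2$ in each such round. This gives $D\ge kt/8\ge Ct$.

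Suppose the claim fails. Draw $Q_{1:i}$, and then draw $k$ independent hypotheses from the posterior law. Let $B_0=[K]$ if $h_i<k/2$, and $B_0=\emptyset$ otherwise. Let $B_j=B_{j-1}\setminus S_j$ if $w_j\in B_{j-1}$, and $B_j=\emptyset$ otherwise.

We have $\mathbb P(w_1\in B_0)\ge p_1$. If $\mathbb P(w_j\in B_{j-1})\ge p_j$, then Lemma 4 gives $\mathbb P(|B_j|>\beta_jK)\ge p_j/2$. By privacy,
$$\mathbb P(w_{j+1}\in B_j)=\mathbb E|B_j|/K\ge p_{j+1}.$$
Hence, with probability at least $p_k$,
$$h_i<k/2\quad\text{and}\quad w_j\notin S_l\ \text{ for all }l<j\le k.\tag{4}$$

Put $\xi=t^{-1/2}$. Given the queries, $w_j$ is uniform and independent of $S_l$ for $l\ne j$. By Lemma 2 and Markov's inequality, the following hold for all $j$, except with probability $O_{k,\mu}(t^{-1/2})$:

- $w_j\notin F_i(S_l)\setminus S_l$ for all $l<j$;
- $w_j\notin F_{i-1}(S_j)$ and $\langle S_j^c\rangle_{w_j}\ge\xi$;
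- $\langle\Delta_i(S_j)\setminus S_j\rangle_{w_j}+\sum_{l<j}\langle\Delta_i(S_l)\rangle_{w_j}\le\xi/2$.

For the last item, the left side has expectation at most $(2+4k)/t$.

For large $t$, these events and (4) occur together with positive probability. Condition (A) then holds, and $V(w_j)$ is disjoint from $F_{i-1}(S_l)$ for every $l\le j$. At least a fraction $\xi/2\ge\eta$ of $V(w_j)$ therefore lies outside $\bigcup_{l\le j}F_i(S_l)$, which is (B). Lemma 3 gives $h_i\ge k/2$, contradicting (4). ∎

## IV. Achievability Scheme

This section constructs the *Secret Shift (SS) protocol* and proves Theorems 1(a), 2(a) and 2(c). The protocol combines an inner protocol, which spends side information, with an outer code, which reuses it.

### A. Reduction to distinct demands

In the *distinct model* with parameters $(n,m)$, there are $n$ messages and the side information set is a uniform $m$-subset. The demands $U_1,U_2,\dots$ are a uniformly random ordering of its complement, so there are at most $n-m$ rounds.

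**Lemma 5.** *Let $K'\le K$ and $M'\le M-(K-K')$. An individually private protocol for $\min(t,K'-M')$ rounds of the distinct model $(K',M')$ gives one for $(K,M,t)$, with $K-K'$ additional downloads. If $K'=K$, strong privacy is preserved.*

*Proof:* In round 1 the user announces a uniform $K'$-subset $V$, independent of everything else, and downloads the messages outside $V$. It privately chooses a uniform $M'$-subset $S'$ of $S\cap V$ and runs the given protocol on $V$.

It sets $U_i=W_i$ if $W_i\in V\setminus\{U_1,\dots,U_{i-1}\}$. Otherwise $U_i$ is a uniform unused element of $V\setminus S'$. If no such element remains, the user knows all messages and sends no further queries. Recoverability is clear.

For each $j$, let $\Pi$ record $W_j$ if $W_j\notin V$, and otherwise the index $l\le j$ with $W_j=U_l$. Given $V$, permutations of $V$ preserve the law of the construction, fix $\Pi$, and act transitively on the values of $(S',U_1,U_2,\dots)$. Thus $(S',U_1,U_2,\dots)$ follows the distinct model given $(V,\Pi)$.

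It follows that the queries are independent of $\Pi$ given $V$, and that each $U_l$ is uniform on $V$ given the queries and $\Pi$. So, given the queries, $W_j$ takes each value outside $V$ with probability $1/K$ and is otherwise uniform on $V$. The claim about strong privacy follows because $\Pi$ and $U_{1:i}$ determine $W_{1:i}$. ∎

### B. The inner protocol

**Lemma 6.** *Let $b_1,b_2,\dots$ be positive integers with $\sum_j2(b_j-1)\le m$. The distinct model $(n,m)$ has a strongly private protocol whose $j$-th answer consists of the sums of the messages over the blocks of a partition of $[n]$ into $\lceil n/b_j\rceil$ blocks.*

*Proof:* Put $J_0=\emptyset$. The query $Q_j$ is an ordering of $[n]$. Read it cyclically, skipping the elements of $J_{j-1}$. Let $E_j$ consist of the $b_j-1$ elements just before $U_j$ and the $b_j-1$ elements just after it. The user chooses $Q_j$ uniformly among the orderings for which $E_j\subseteq S$, and sets
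$$J_j=J_{j-1}\cup E_j\cup\{U_j\}.$$
Such orderings exist because $|S\setminus J_{j-1}|\ge2(b_j-1)$.

The server cuts the ordering into consecutive blocks of size $b_j$, the last possibly shorter, and returns their sums. The block of $U_j$ lies in $J_j$. Every other element of $J_j$ is side information or an earlier demand, so the user can decode.

By symmetry, the number of admissible orderings in round $j$ does not depend on the history. Hence $(S,U_{1:i},Q_{1:i})$ is uniform on its support. For any orderings $Q_{1:i}$, the possible demand sequences are exactly those with $U_j\notin J_{j-1}$ for all $j$. Each is consistent with the same number of sets $S$, namely those that contain all the $E_j$ and avoid all the $U_j$.

Therefore, given $Q_{1:i}$ and $U_{1:j-1}$, the demand $U_j$ is uniform outside $J_{j-1}$. Every element outside $J_{j-1}$ then enters $J_j$ with the same probability, $(2b_j-1)/(n-|J_{j-1}|)$, and this number is deterministic. By induction, $\mathbb P(u\in J_{j-1}\mid Q_{1:i})$ does not depend on $u$. So $U_j$ is uniform on $[n]$ given $Q_{1:i}$.

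Finally, the constraints $U_j\notin J_{j-1}$ for $j\le i$ do not involve $Q_i$. Thus $Q_i$ is independent of $(U_{1:i},Q_{1:i-1})$. ∎

*Proof of Theorem 2(a):* Apply Lemmas 5 and 6 with $(n,m)=(K,M)$ and $b_j=1+\lfloor M/(2t)\rfloor$ for $j\le t$. Each round costs at most $\lceil2t/\mu\rceil\le3t/\mu$. ∎

### C. Shift codes

Let $\Gamma$ be an abelian group of order $N$, and let $T\subseteq\Gamma$. A *shift code* of length $\Lambda$ for $(\Gamma,T)$ assigns to each $a\notin T$ a binary matrix $H_a$ with at most $\Lambda$ rows and with columns indexed by $\Gamma$. For every $v\in\Gamma$, the row space of $H_a$ must contain a vector that equals $1$ at $v+a$ and vanishes outside $(v+T)\cup\{v+a\}$.

Thus a user who knows the entries of a vector $y$ on $v+T$ can recover $y_{v+a}$ from $H_ay$, whatever $v$ is.

**Lemma 7** (after [10]). *For integers $c\ge2$, $d\ge1$ and $0<\nu<1$, the group $\mathbb Z_c^d$ has a shift code with $|T|\le\nu N$ and $\Lambda\le200^d(4/\nu)^{2c^4}$.*

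*Proof:* Identify the group with $\{0,\dots,c-1\}^d$. Put $\ell=\ln(4/\nu)$ and $\lambda=c^2\sqrt{d\ell}$, and let $\phi$ be the mean of $\|a\|^2$ over the group. For each $a$, define
$$R(a)=\prod_{j=1}^d\{0,\dots,r_j\},\qquad r_j=\min(a_j,c-1-a_j).$$
Let $T$ consist of those $a$ for which
$$\big|\|a\|^2-\phi\big|>\lambda\qquad\text{or}\qquad|R(a)|<\frac{\nu^2N}{4\cdot16^d}.$$

By Hoeffding's inequality, the first condition has probability at most $2e^{-2\ell}\le\nu/2$. Each value of $r_j$ has probability at most $2/c$, so $\mathbb E\sqrt{c/(r_j+1)}\le4$ and $\mathbb E\sqrt{N/|R(a)|}\le4^d$. By Markov's inequality, the second condition also has probability at most $\nu/2$.

Fix $a\notin T$. The inner product $a\cdot x$ takes at most $dc^2$ values on $R(a)$. Within a largest level set, greedily choose a set $B$ whose pairwise squared distances exceed $2\lambda$. Since $2\lambda\le d+c^4\ell$, the number of integer vectors of squared norm at most $2\lambda$ is at most
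$$e^{2\lambda}\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^d\le(2e)^d(4/\nu)^{c^4}.$$
Therefore $N/|B|\le4\nu^{-2}dc^2(32e)^d(4/\nu)^{c^4}$.

Let $x=b'-b$ for distinct $b,b'\in B$. The definition of $R(a)$ ensures that $a+x\in\{0,\dots,c-1\}^d$. Since $a\cdot x=0$,
$$\|a+x\|^2=\|a\|^2+\|x\|^2>\phi+\lambda,$$
so $a+x\in T$. Consequently, if a translate of $B$ contains $v+a$, its other elements lie in $v+T$.

Choosing translates at random shows that at most $1+(N/|B|)\ln N\le dcN/|B|$ of them cover the group. Take their indicator vectors as the rows of $H_a$. The bound on $\Lambda$ follows from $d^2(32e)^d\le200^d$ and $4c^3\nu^{-2}\le(4/\nu)^{c^4}$. ∎

**Lemma 8** (after [13]). *Let $T$ be the Hamming ball of radius $r<d$ about $0$ in $\mathbb F_2^d$. There is a shift code with $\Lambda\le2Ne^{-r^2/(2d)}$.*

*Proof:* A multilinear polynomial of degree at most $r$ is determined by its values on $T$. So for each $a\notin T$ there is a function $f$, supported on $T\cup\{a\}$ and with $f(a)=1$, that is orthogonal to all such polynomials. By Reed–Muller duality, $\deg f<d-r$.

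Row $v$ of the matrix $(f(v+w))_{v,w}$ has the required support. Let the rows of $H_a$ be a basis of the row space of this matrix. Every monomial of $f(v+w)$ has degree at most $(d-r)/2$ in $v$ or in $w$. Grouping the monomials by this factor, as in [14], bounds the rank by
$$2\sum_{j\le(d-r)/2}\binom dj\le2Ne^{-r^2/(2d)}.\qquad∎$$

### D. The Secret Shift protocol

Take a shift code with $t\le N\le M/8$ and $|T|\le\mu N/4$. Put
$$n=\lfloor K/N\rfloor,\qquad m=\lfloor\mu n/4\rfloor,\qquad K'=Nn,\qquad M'=|T|n+(N-|T|)m.$$
Since $n\ge4/\mu$, we have $m\ge\mu n/8$. Also $K-K'<N$ and $M'\le M/2\le M-N$. By Lemma 5, it suffices to work in the distinct model $(K',M')$, with side information set $S'$.

**Setup (in round 1).** The user privately draws a uniform $v\in\Gamma$ and independent uniform $m$-subsets $S_a\subseteq[n]$, one for each $a\notin T$. It sends a bijection $\pi:[K']\to\Gamma\times[n]$, chosen uniformly subject to
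$$\pi(S')=\big((v+T)\times[n]\big)\cup\bigcup_{a\notin T}\big(\{v+a\}\times S_a\big).$$
Write $X_{g,x}$ for the message labelled $(g,x)$, and call $\{g\}\times[n]$ *bin* $g$.

For each $a\notin T$, the user keeps a separate instance of the inner protocol, with side information set $S_a$ and block sizes $b_j=1+\lfloor m/(2j(j+1))\rfloor$. These sizes satisfy the hypothesis of Lemma 6.

**Round $i\ge1$.**

***Step 1:*** The user writes $\pi(U_i)=(v+a_i,x_i)$, so that $a_i\notin T$. It advances instance $a_i$ by one round, with demand $x_i$.

***Step 2:*** The user sends the offset $a_i$ and the inner query, which specifies a partition of $[n]$.

***Step 3:*** For each block $P$ of the partition, the server forms the vector $y^P$ with entries $y^P_g=\sum_{x\in P}X_{g,x}$ for $g\in\Gamma$. It returns $H_{a_i}y^P$.

***Step 4:*** The user knows all bins in $v+T$, so the shift code gives it $y^P_{v+a_i}$ for every $P$. These sums are the inner answer for bin $v+a_i$, from which it decodes $X_{U_i}$.

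**Lemma 9.** *The SS protocol satisfies recoverability and individual privacy, and it gives $D^*\le N+170\Lambda t/\mu$.*

*Proof:* Step 4 proves recoverability.

For privacy, note that $S'$ is uniform. Hence $\pi$ is uniform and independent of $(v,(S_a)_a)$. Given all of these, the sequence $(a_i,x_i)_i$ is a uniform ordering of
$$\{(a,x):a\notin T,\ x\notin S_a\}.$$
This set does not involve $\pi$ or $v$. Thus $\pi$, $v$, and the collection of all sets $S_a$, pairs $(a_i,x_i)$ and inner queries are mutually independent.

Condition on the entire sequence of offsets. The inner instances are then independent, and each follows the distinct model $(n,m)$. By Lemma 6, for $j\le i$ the position $x_j$ is uniform on $[n]$ given the offsets, $\pi$, and the inner queries through round $i$. The secret $v$ remains uniform and independent of $x_j$. Hence $U_j=\pi^{-1}(v+a_j,x_j)$ is exactly uniform on $[K']$.

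For the download, suppose round $i$ is the $j$-th use of its offset. Its cost is at most
$$\Lambda\lceil n/b_j\rceil\le17\Lambda j(j+1)/\mu.$$
Let $p=1/(N-|T|)$, so that $tp\le4/3$. A given earlier round has offset $a_i$ with probability at most $p$, and two given earlier rounds both have it with probability at most $p^2$. Therefore
$$\mathbb E[j(j+1)]=\mathbb E[(j-1)(j-2)]+4\,\mathbb E[j-1]+2\le(tp)^2+4tp+2<10.$$
Summing over the rounds and adding the fewer than $N$ downloads from Lemma 5 gives the bound. ∎

*Proof of Theorem 1(a):* Choose $d$ so that $t<N=c^d\le ct$. If $N>M/8$, the user downloads everything, at cost $K<8ct/\mu$. Otherwise apply Lemma 7 with $\nu=\mu/4$. Since $200^d\le200\,t^{6/\ln c}$, Lemma 9 gives
$$D^*\le ct+\frac{34000}\mu(16/\mu)^{2c^4}t^{1+6/\ln c}.$$
In both cases the cost is at most $(16/\mu)^{3c^4}t^{1+6/\ln c}$. ∎

*Proof of Theorem 2(c):* By part (a), we may assume that $t$ is large in terms of $\epsilon$. Choose $d$ so that $t<N=2^d\le2t$. If $N>M/8$, downloading everything costs less than $16t/\mu$.

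Otherwise, choose $\delta\in(0,1/2)$ whose binary entropy satisfies $H_2(\delta)<\epsilon/(1+\epsilon)$. Apply Lemma 8 with $r=\lfloor\delta d\rfloor$. Since $\mu\ge N^{-1/(1+\epsilon)}$, for large $t$ we have
$$|T|\le N^{H_2(\delta)}\le\mu N/4.$$
The length is $\Lambda=O(t^{1-\gamma})$, where $\gamma=\delta^2/(2\ln2)<1$. Lemma 9 completes the proof. ∎

**Example 1.** We illustrate one round with smaller parameters than those used above. Let $\Gamma=\mathbb F_2^2$ and $T=\{0\}$. The two rows of $H_a$ are the indicators of the two cosets of $\{0,a\}$. Take $n=6$, $m=2$ and $b_1=2$. There are $24$ messages. The user knows all of bin $v$ and two messages in each other bin.

Suppose that the demand is $X_{v+a,3}$ and that $S_a=\{1,5\}$. One admissible ordering is $(2,1,3,5,4,6)$, whose blocks are $\{2,1\}$, $\{3,5\}$ and $\{4,6\}$. The server returns six sums, one of which is
$$X_{v,3}+X_{v,5}+X_{v+a,3}+X_{v+a,5}.$$
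The user knows three of these terms and recovers the fourth. Only side information in bin $v+a$ has been spent. Bin $v$ is still secret, and it can halve the number of sums again in every later round.

## Appendix: Proof of Lemma 4

We use the following form of Szemerédi's regularity lemma [17]. Let $G$ be a $[0,1]$-valued function on a product of two finite probability spaces. A rectangle $Y\times V$ is *$\epsilon$-regular* if, whenever $Y'\subseteq Y$ and $V'\subseteq V$ both have relative measure at least $\epsilon$, the means of $G$ on $Y'\times V'$ and on $Y\times V$ differ by at most $\epsilon$. For every $\epsilon>0$ there is $R=R(\epsilon)$ such that the two spaces can be partitioned into at most $R$ parts each, with the irregular rectangles having total measure at most $\epsilon$.

To see this, suppose a pair of partitions fails, and refine both by one witness $(Y',V')$ from each irregular rectangle. The mean square of the conditional expectation of $G$ increases by at least $\epsilon^5$. This can happen at most $\epsilon^{-5}$ times.

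Now put $\epsilon=\alpha(1-\mu)/8$ and
$$n=\lceil R^2/\epsilon^4\rceil,\qquad\beta=\epsilon/n,\qquad\gamma=2\epsilon^2.$$
For each value of $Q_{1:i-1}$, let $\lambda$ be the conditional law of $Z$, and define
$$G(z,u)=\mathbb P(u\notin S\mid Z=z,\ Q_{1:i-1}).$$
Give $[K]$ the uniform measure. Given $Q_{1:i-1}$, the pair $(Z,W_i)$ has density $G/(1-\mu)$ with respect to the product measure. Choose regular partitions for $G$, depending only on $Q_{1:i-1}$. Let $Y$ and $V$ be the parts containing $Z$ and $W_i$.

For $B\subseteq[K]$, let $\mathcal A(B)$ be the set of tuples with no coordinate in $B$. Given $Q_{1:i-1}$, the coordinates of $Z$ together with $W_i$ are exchangeable. For a fixed set $B$, the probability that $W_i$ is the only one of them in $B$ is therefore at most $1/(n+1)$. Hence, for every $B$,
$$\int_{\mathcal A(B)\times B}G\le\frac1{n+1}<\frac{\epsilon^4}{R^2}.\tag{5}$$

Now let $B$ be the random set in the lemma, and consider four events.

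1. The rectangle $Y\times V$ is irregular, or has mean below $2\epsilon$, or has measure below $\epsilon/R^2$. This has probability at most $4\epsilon/(1-\mu)$.
2. $W_i\in B$ and $|B\cap V|<\epsilon|V|$. This has probability at most $\epsilon$, because $W_i$ is uniform given $Q_{1:i}$ and $B$.
3. $Z\in\mathcal A(B)$ and $\lambda(\mathcal A(B)\cap Y)<\epsilon\lambda(Y)$. This would have probability at most $\epsilon$ if $Z$ and $B$ were independent given $Q_{1:i-1}$. By data processing, $I(Z;B\mid Q_{1:i-1})\le\gamma$. Pinsker's inequality thus bounds the true probability by $2\epsilon$.
4. $|B\setminus S|\le\beta K$ and $Z\notin\mathcal A(B)$. This has probability at most $n\beta/(1-\mu)=\epsilon/(1-\mu)$.

These probabilities sum to at most $8\epsilon/(1-\mu)=\alpha$.

Suppose that $W_i\in B$ and $|B\setminus S|\le\beta K$, and that none of the four events occurs. Then $(\mathcal A(B)\cap Y)\times(B\cap V)$ has measure at least $\epsilon^3/R^2$. By regularity, the mean of $G$ on it is at least $\epsilon$. This contradicts (5). ∎
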